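# A short proof for fast and adaptive regression in metric spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kpotufe [1] showed that kernel regression over an $r$-net of the data adapts to the Assouad dimension of a metric space and can be evaluated in time $O(\log n)$. We give a short, self-contained proof of this theorem, with the same regressor, hypotheses and bounds. The risk at a fixed bandwidth comes from counting occupied cells, the choice of bandwidth from a variance computation, and the evaluation procedure from the triangle inequality. No binomial estimate, concentration inequality or nearest neighbor search is needed, and both guarantees hold for arbitrary nets.

## 1 Introduction

Learning a Lipschitz function from noisy samples is hard in high dimension, so one looks for regressors whose risk depends only on the intrinsic dimension of the inputs. Kpotufe [1] gave such a regressor for general metric spaces. It averages the outputs over the cells of a net, smooths these averages with a kernel, and picks the bandwidth on a second sample. Regressors of this kind are studied further in his thesis [2] and by Kpotufe and Verma [3].

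The proof in [1] has three stages, and we simplify each of them.

For a fixed bandwidth, [1] follows the classical analysis of kernel regression (see [4]). After separate lemmas for variance and bias, it uses a bound on the reciprocal of a binomial variable, a bound on the probability of an empty ball, and an integral of the reciprocal mass of a ball. We instead count the test point as an $(n+1)$-st data point. Variance, the influence of distant points, and empty neighborhoods are then all charged to $1/m$, where $m$ is the number of points in the test point's cell of a fixed partition. Summed over the $n+1$ points, this quantity is just the number of occupied cells.

To select the bandwidth, [1] applies McDiarmid's inequality and a union bound, and then passes back to expectations. But there are only about $\log n$ candidates, so adding up the variances of their validation errors already gives the stated bound.

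For evaluation, [1] builds nested nets from a farthest-first ordering, finds the exact nearest center with a modified cover tree [5], and then consults precomputed range sets. We use none of these. If a center is within $h$ of the query, then its parent in the next coarser net is within $2h$. So the centers needed at bandwidth $h$ are among the children of those needed at bandwidth $2h$, and this is the whole algorithm.

The tools are standard, and our contribution is to show that they suffice. The estimates on the kernel weights and the final balancing of terms are those of [1]. Symmetry between test and training points is the leave-one-out device of, e.g., [6], recently applied to neighborhood averages in [7]. Bounding a maximum by a root sum of squares is folklore. Descending through nets while discarding distant centers goes back at least to navigating nets [8]; see [9] for a simple treatment of general proximity queries. Here the query radius is a fixed multiple of the scale of the net, so the descent can be analyzed from scratch in a few lines.

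Section 2 states the theorem, and sections 3 and 4 prove its two parts. No cited result is used in the proofs.

## 2 Detailed overview of results

The setting is that of [1]. The sample $(\mathbf X,\mathbf Y)=\{(X_i,Y_i)\}_1^n$ is i.i.d. Inputs lie in a metric space $(\mathcal X,\rho)$ of diameter $\Delta_{\mathcal X}$, and outputs lie in a subset $\mathcal Y$ of a Euclidean space, of diameter $\Delta_{\mathcal Y}$. We write $\log$ for $\log_2$.

**Assouad dimension:** This is the least $d$ for which each ball of $\mathcal X$ has a cover by at most $2^d$ balls of half the radius. By iteration, a ball of radius $R$ has a cover by at most $2^{kd}$ balls of radius $R/2^k$.

**Regression function:** The function $f(x)=\mathbb E[Y\mid X=x]$ is assumed to be $\lambda$-Lipschitz.

**Excess risk:** Since $Y-f(X)$ is centered given $X$, any fixed regressor $\varphi$ satisfies

$$\|\varphi-f\|^2\doteq\mathbb E\|\varphi(X)-f(X)\|^2=\mathbb E\|\varphi(X)-Y\|^2-\mathbb E\|f(X)-Y\|^2. \tag{1}$$

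### 2.1 Algorithm overview

**Nets:** The candidate bandwidths are $H=\{\Delta_{\mathcal X}/2^i: 0\le i\le\lceil\log n\rceil\}$. For each $h\in H$, let $\mathbf Q_{h/4}\subset\mathbf X$ be an $h/4$-net: its points, called centers, are at least $h/4$ apart, and every $X_i$ is within $h/4$ of one of them. Assign $X_i$ to a nearest center $q_i$. The nets and the tie-breaking may depend on $\mathbf X$ in any way but, as in [1], they do not look at the outputs. Let $n_q$ be the number of points assigned to $q$, and $\bar Y_q$ their mean output.

**Kernel:** The kernel $K$ is nonincreasing, positive on $[0,1)$, and zero on $[1,\infty)$. Put $\kappa=K(0)/K(1/2)\ge 1$ and fix $0<\epsilon\le K(1/2)/n^2$.

**Regressors:** For $h\in H$, define

$$f_h(x)=\frac1S\sum_{i=1}^n a_iY_i,\qquad a_i=K\!\left(\frac{\rho(x,q_i)}h\right)+\epsilon,\qquad S=\sum_{i=1}^n a_i. \tag{2}$$

Grouping the terms by center shows that this is the regressor $f_{n,\mathbf Q_{h/4}}$ of [1].

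**Selecting the final regressor:** Given an independent sample $\{(X_i',Y_i')\}_1^n$, return $f_{h_o}$, where $h_o\in H$ minimizes $\widehat R(h)=\frac1n\sum_i\|f_h(X_i')-Y_i'\|^2$.

### 2.2 Computational and prediction performance

As in [1], evaluation time excludes preprocessing, and a distance, a kernel value or an arithmetic operation on outputs has unit cost.

**Theorem 1** (Kpotufe [1]). *Suppose $n\ge\max\left(9,\left(\frac{\Delta_{\mathcal Y}}{\lambda\Delta_{\mathcal X}}\right)^2,\left(\frac{\lambda\Delta_{\mathcal X}}{\Delta_{\mathcal Y}}\right)^2\right)$.*

*(a) With $C=8+4\kappa\,16^d$,*

$$\mathbb E\|f_{h_o}-f\|^2\le C(\lambda\Delta_{\mathcal X})^{2d/(2+d)}\left(\frac{\Delta_{\mathcal Y}^2}n\right)^{2/(2+d)}+3\Delta_{\mathcal Y}^2\sqrt{\frac{\ln(n\log n)}n}.$$

*(b) For every $x\in\mathcal X$, the value $f_{h_o}(x)$ can be computed in time $C'\log n$, where $C'=O(2^{6d})$.*

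Part (a) is Corollary 1 below, and part (b) is Lemma 3.

**Normalization:** Divide distances by $\Delta_{\mathcal X}$ and outputs by $\Delta_{\mathcal Y}$. This leaves the weights and the selection unchanged, turns $\lambda$ into $\lambda\Delta_{\mathcal X}/\Delta_{\mathcal Y}$, and divides both sides of (a) by $\Delta_{\mathcal Y}^2$. So from now on

$$\Delta_{\mathcal X}=\Delta_{\mathcal Y}=1,\qquad n\ge9,\qquad 1/n\le\lambda^2\le n.$$

Outputs, values of $f_h$, and values of $f$ at random inputs lie almost surely in the closed convex hull of $\mathcal Y$. Any two of them are therefore within distance $1$.

## 3 Risk analysis

We bound the risk of each candidate and then the cost of choosing among them. Only the covering property of the nets is used here.

**Lemma 1** (Fixed bandwidth). *For every $h\in H$,*

$$\mathbb E\|f_h-f\|^2\le2\lambda^2h^2+\frac{4\kappa\,(16/h)^d}n.$$

*Proof.* The space $\mathcal X$ is a ball of radius $2$, so it has a cover by at most $(16/h)^d$ balls of radius $h/8$, chosen independently of the data. Assigning each point to the first ball containing it partitions $\mathcal X$ into cells of diameter at most $h/4$.

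Let $X_0$ be an independent test point. For $0\le i\le n$, let $m_i$ be the number of indices $j\in\{0,\dots,n\}$ with $X_j$ in the cell of $X_i$. Each occupied cell contributes exactly $1$ to $\sum_{i=0}^n1/m_i$, and the $m_i$ are identically distributed. Hence

$$\mathbb E\,\frac1{m_0}\le\frac{(16/h)^d}{n+1}.$$

It is therefore enough to fix $\mathbf X$ and $X_0=x$, and show that

$$\mathbb E_{\mathbf Y|\mathbf X}\|f_h(x)-f(x)\|^2\le2\lambda^2h^2+\frac{4\kappa}{m_0}. \tag{3}$$

The left side is at most $1$, so we may assume $m_0\ge2$. Since $\rho(X_i,q_i)\le h/4$, the weights in (2) have two properties.

- If $X_i$ is in the cell of $x$, then $\rho(x,q_i)\le h/2$. Thus $S\ge(m_0-1)K(1/2)\ge m_0K(1/2)/2$.
- If $\rho(x,X_i)\ge5h/4$, then $a_i=\epsilon$. Thus these distant points have total weight at most $n\epsilon$.

The vectors $Y_i-f(X_i)$ are independent, centered and of norm at most $1$. Using this and the convexity of the squared norm,

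$$
\begin{aligned}
\mathbb E_{\mathbf Y|\mathbf X}\|f_h(x)-f(x)\|^2
&\le\sum_{i=1}^n\frac{a_i^2}{S^2}+\sum_{i=1}^n\frac{a_i}S\|f(X_i)-f(x)\|^2\\
&\le\frac{K(0)+\epsilon}S+\left(\frac{5\lambda h}4\right)^2+\frac{n\epsilon}S\;\le\;2\lambda^2h^2+\frac{2K(0)}S.
\end{aligned}
$$

The second step uses $a_i\le K(0)+\epsilon$ in the first sum and splits off the distant points in the second. The last step uses $(n+1)\epsilon\le K(0)$. The lower bound on $S$ now gives (3). $\square$

**Lemma 2** (Selection). *For every $h\in H$,*

$$\mathbb E\|f_{h_o}-f\|^2\le\mathbb E\|f_h-f\|^2+\sqrt{|H|/n}.$$

*Proof.* Fix the first sample, and for $g\in H$ let $R(g)=\mathbb E_{X,Y}\|f_g(X)-Y\|^2$. Then $\widehat R(g)$ is an average of $n$ independent variables in $[0,1]$, so it has mean $R(g)$ and variance at most $1/n$. Because $\widehat R(h_o)\le\widehat R(h)$,

$$R(h_o)\le\widehat R(h)+\big(R(h_o)-\widehat R(h_o)\big)\le\widehat R(h)+\Big(\sum_{g\in H}\big(R(g)-\widehat R(g)\big)^2\Big)^{1/2}.$$

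By Jensen's inequality, the right side has mean at most $R(h)+\sqrt{|H|/n}$ over the second sample. Subtract $\mathbb E\|f(X)-Y\|^2$, apply (1), and average over the first sample. $\square$

**Corollary 1.** *With $C=8+4\kappa\,16^d$,*

$$\mathbb E\|f_{h_o}-f\|^2\le C\lambda^{2d/(2+d)}n^{-2/(2+d)}+\sqrt{\frac{3\ln n}n}.$$

*In particular, Theorem 1(a) holds.*

*Proof.* Let $t=(\lambda^2n)^{-1/(2+d)}$, so that

$$\lambda^2t^2=t^{-d}/n=\lambda^{2d/(2+d)}n^{-2/(2+d)}.$$

From $1\le\lambda^2n\le n^2$ we get $\min H\le 1/n\le t\le1$, so some $h\in H$ satisfies $t\le h\le2t$. Apply Lemmas 1 and 2 to this $h$, and note that $|H|\le\log n+2\le3\ln n$ for $n\ge9$. $\square$

## 4 Fast evaluation

At a query $x$, the kernel in (2) vanishes on all centers outside

$$A_h=\{q\in\mathbf Q_{h/4}:\rho(x,q)<h\}.$$

Therefore

$$f_h(x)=\frac{\epsilon\sum_{i=1}^nY_i+\sum_{q\in A_h}K(\rho(x,q)/h)\,n_q\bar Y_q}{\epsilon n+\sum_{q\in A_h}K(\rho(x,q)/h)\,n_q}, \tag{4}$$

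and the task is to list $A_h$.

### 4.1 Data structure

Store $\sum_iY_i$. For each $g\in H$ and each $q\in\mathbf Q_{g/4}$, keep a node holding $q$, $n_q$ and $\bar Y_q$. If $g<1$, the *parent* of this node is a center of $\mathbf Q_{g/2}$ within distance $g/2$ of $q$. One exists because $q\in\mathbf X$. Each node keeps a list of its children. The nets need not be nested, and a point that lies in several nets has a separate node in each.

### 4.2 Evaluation

**Procedure** `evaluate`$(x,h)$

1. For $g=1,\frac12,\frac14,\dots,h$:
   - let $L$ be $\mathbf Q_{1/4}$ if $g=1$, and otherwise the children of the nodes kept in the previous round;
   - keep those $q\in L$ with $\rho(x,q)<g$.
2. Return (4), summing over the nodes kept in the last round.

**Lemma 3.** *For every $x\in\mathcal X$ and $h\in H$, the procedure returns $f_h(x)$ in time $O(2^{6d}\log n)$.*

*Proof. Correctness.* We show by induction that round $g$ keeps exactly $A_g$. Since $L\subset\mathbf Q_{g/4}$, it suffices to check that $A_g\subset L$. This is clear for $g=1$. If $g<1$ and $q\in A_g$, then the parent of $q$ is within $g+g/2<2g$ of $x$. The parent thus lies in $A_{2g}$ and was kept, so $q\in L$.

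*Runtime.* In round $g$ we have $L\subset B(x,4g)$: for $g=1$ this ball is all of $\mathcal X$, and for $g<1$ a child of a node in $A_{2g}$ is within $2g+g/2$ of $x$. The ball has a cover by at most $2^{6d}$ balls of radius $g/16$. Each of these holds at most one point of $\mathbf Q_{g/4}$, since centers are $g/4$ apart. Hence $|L|\le2^{6d}$. A node has at most one parent, so it is listed at most once. Each round, and the final evaluation of (4), therefore takes time $O(2^{6d})$, and there are at most $\log n+2$ rounds. $\square$

Taking $h=h_o$ gives Theorem 1(b).
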